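# Decision-Theoretic Troubleshooting with Cost Clusters: Exact Approximation Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lín (2012) showed that troubleshooting with an acyclic directed graph of cost clusters is *NP*-hard to approximate within $3-\epsilon$. We determine which constant ratios can be achieved, and how fast. Let $q_1=1$ and $q_{h+1}=1-e^{-q_h}$. For cluster graphs of fixed depth $h+1$, every ratio above $4/q_h$ is achievable in polynomial time and every ratio below it is *NP*-hard. In particular, no constant ratio is achievable in polynomial time on general graphs unless *P=NP*. For general graphs we give explicit constants $1=\sigma_0<\sigma_1<\sigma_2<\cdots$, with $\sigma_1\approx4.033$ and $\sigma_2\approx6.342$. Under the Satisfiability Hypothesis, the optimal running time for a ratio strictly between $\sigma_{h-1}$ and $\sigma_h$ is $\exp(N^{1/h\pm o(1)})$ on inputs of length $N$.

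## 1 Introduction

A troubleshooter tries repair actions on a faulty device until it works, and wants the expected cost to be small. Often an action becomes available only after parts of the device have been opened. Langseth and Jensen (2001) modeled this by *cost clusters*. The problem is polynomial when the clusters form a tree (Ottosen and Jensen, 2010), and Ottosen (2012) asked about acyclic directed graphs.

Lín (2012) proved that this problem, called *TSCC*, is *NP*-hard to approximate within $3-\epsilon$, and remarked that the constant can be moved towards 4; see also (Lín, 2014). His reduction starts from Min-sum Set Cover, whose threshold is 4 (Feige et al., 2004). Ratio 4 is also achievable for scheduling with bipartite OR-precedence constraints (Happach and Schulz, 2020).

Larger lower bounds are known under assumptions stronger than *P≠NP*. Szyfelbein (2026, Theorem 5) excludes ratio $O(\log^{1-\epsilon}n)$ for Min-sum Set Cover with out-forest precedences, a special case of *TSCC*, unless *NP* has quasi-polynomial Las Vegas algorithms. The recent superpolylogarithmic bounds for Directed Steiner Tree (Azar et al., 2026; Belgi and Nutov, 2026; Hajiaghayi and Yun, 2026) apply to partial coverage, and so carry over to *TSCC* by treating terminals as equiprobable faults. They assume the Satisfiability Hypothesis or *FPT≠W*[1]. These results concern growing ratios, as do the subexponential trade-offs for Steiner problems of Cygan et al. (2018). They do not say at which depth, or at which running time, a given constant ratio becomes possible.

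Section 2 fixes the model. Section 3 contains the reductions and Section 4 the matching algorithms.

**Our Contribution.** For $h\ge1$ define

$$q_1=1,\qquad q_{h+1}=1-e^{-q_h},\qquad \sigma_h=\Big(\sqrt{1-e^{-q_h}}+\frac{2e^{-q_h/2}}{\sqrt{q_h}}\Big)^2 .$$

| $h$ | 1 | 2 | 3 | 4 | $h\to\infty$ |
|---|---|---|---|---|---|
| $4/q_h$ | 4 | 6.328 | 8.537 | 10.693 | $\sim2h$ |
| $\sigma_h$ | 4.033 | 6.342 | 8.545 | 10.698 | $\sim2h$ |

We prove two pairs of matching bounds for every fixed $h$.

- On cluster graphs of depth at most $h+1$, ratios below $4/q_h$ are *NP*-hard, and ratios above it are achievable in polynomial time (Theorems 2 and 3). Lín's instances belong to the case $h=1$.
- On arbitrary acyclic graphs, ratios above $\sigma_h$ are achievable in time $2^{O(N^{1/(h+1)}\log N)}$. Under the Satisfiability Hypothesis, ratios below $\sigma_h$ are not achievable in time $2^{O(N^\gamma)}$ for any $\gamma<1/h$ (Theorems 2 and 4).

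Under that hypothesis, the optimal exponent is therefore a step function of the ratio, which drops from $1/h$ to $1/(h+1)$ at $\sigma_h$. It also follows that every constant ratio is *NP*-hard, and that extending this *NP*-hardness to a ratio tending to infinity would refute the hypothesis. All reductions and algorithms are deterministic. Techniques taken from earlier work are credited where they are used.

## 2 Troubleshooting Models and Strategies

Exactly one fault is present. Each fault is fixed with certainty by its own action, and there are no questions. A cluster may be opened if it is a source of the cluster graph or if at least one of its in-neighbors is open. It then stays open. We put clusters and actions into a single graph.

**Definition 1** (Troubleshooting with DAG Cost Clusters (*TSCC*)). Input: An acyclic directed graph whose vertices are a root $r$, *clusters* and *actions*. The root has an edge to every source of the cluster graph. An action has one incoming edge, from its cluster, and no outgoing edge. Vertices have rational costs $c(v)\ge0$, with $c(r)=0$. Actions have rational probabilities $p_a$ summing to one.

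Objective: A *schedule* $\pi$ is an ordering of the vertices that starts with $r$ and places every other vertex after at least one of its in-neighbors. Let $t_\pi(v)$ be the total cost of the vertices up to and including $v$. Minimize the expected cost of repair

$$ECR(\pi)=\sum_a p_a\,t_\pi(a)=\int_0^\infty R_\pi(t)\,dt,\qquad R_\pi(t)=\sum_{a:\,t_\pi(a)>t}p_a. \tag{1}$$

We write $opt$ for the minimum, $n$ for the number of vertices and $N$ for the length of the input. The *depth* is the largest number of clusters on a directed path.

**Example 1.** Source clusters $x$ and $y$ cost 1 and 2. A free cluster $C_1$ can be entered from either of them, and a free cluster $C_2$ only from $y$. Cluster $C_i$ holds a unit-cost action $a_i$, with $p_{a_1}=3/4$ and $p_{a_2}=1/4$. The order $x,C_1,a_1,y,C_2,a_2$ has $ECR=11/4$. Reaching both actions through $y$ is cheaper in total, but has $ECR\ge13/4$.

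**Zero Costs.** If $opt=0$, an optimal schedule starts with all vertices reachable through vertices of cost zero. Our algorithms therefore assume $opt>0$. Then $opt\ge\Delta$, where $\Delta$ is the product of the least positive cost and the least positive probability.

**The Constants.** The sequence $q_h$ decreases to zero and $1/q_{h+1}-1/q_h\to1/2$. Hence $q_h\sim2/h$ and $\sigma_h\sim4/q_h\sim2h$. The derivative of $\sqrt{1-e^{-q}}+2e^{-q/2}/\sqrt q$ is

$$e^{-q/2}\big(\tfrac12(e^q-1)^{-1/2}-q^{-1/2}-q^{-3/2}\big)<0,$$

so $\sigma_h$ is strictly increasing. We put $\sigma_0=1$.

The concave function

$$f_h(t)=\min\{q_{h+1}t,\ 1-e^{-q_ht}\}$$

equals its first term on $[0,1]$ and its second term on $[1,\infty)$. Writing $J(f)=\big(\int_0^\infty\sqrt{f'(t)}\,dt\big)^2$, direct integration gives

$$J(1-e^{-q_ht})=4/q_h,\qquad J(f_h)=\sigma_h. \tag{2}$$

## 3 Hardness of Approximation

A $\rho$-approximation algorithm returns a schedule with $ECR\le\rho\cdot opt$. We call ratio $\rho$ *NP-hard* if a polynomial-time reduction maps each *3SAT* formula to an instance and a number $K$, with $opt\le K$ for satisfiable formulas and $opt>\rho K$ for unsatisfiable ones. Throughout, $m$ is the number of clauses.

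The *Satisfiability Hypothesis* (SH) goes back to Stearns and Hunt (1990). We use the form in (Hajiaghayi and Yun, 2026): for no $\delta>0$ can *3SAT* be decided in deterministic time $2^{O(m^{1-\delta})}$. Unlike the Exponential Time Hypothesis, SH allows algorithms with running time $2^{o(m)}$.

### 3.1 Reductions

We build covering gadgets in which, for an unsatisfiable formula, spending $t$ reaches at most about a fraction $f(t)$ of the items. We then show that such gadgets make every ratio below $J(f)$ hard.

**Definition 2** (Label Cover). Input: A bipartite graph with sides $P,Q$, alphabets $\Sigma_P,\Sigma_Q$, and a map $\psi_e:\Sigma_P\to\Sigma_Q$ for each edge $e$.

Objective: Label the vertices so as to maximize the fraction of edges $e=(x,y)$ for which $\psi_e$ sends the label of $x$ to the label of $y$. The maximum is the *value* of the instance.

**Theorem 1** (Moshkovitz and Raz (2010)). *For every $\gamma>0$ there is a polynomial-time reduction from* 3SAT *to biregular Label Cover instances of size $m^{1+o(1)}$, with degrees and alphabets bounded in terms of $\gamma$. Satisfiable formulas give value 1, and unsatisfiable formulas give value at most $\gamma$.*

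A version of quasi-linear size, with the same regularity and boundedness properties, is given by Karthik and Minzer (2026, Section 3.2). The first lemma is the coverage construction of Feige (1998) applied to these instances. We include a proof because we need its size bound and its guarantee for all budgets.

**Lemma 1.** *For every $\epsilon\in(0,1)$ there are a constant $C$ and a polynomial-time reduction from* 3SAT *to a set $U$ and $k$ groups of $C$ subsets of $U$, with $k+|U|+\sum_S|S|\le m^{1+o(1)}$, such that:*

- *if the formula is satisfiable, some choice of one set from each group covers $U$;*
- *otherwise, for every $t$, any $tk$ sets cover at most a fraction $1-e^{-t}+\epsilon$ of $U$.*

*Proof.* We choose constants $d,\ell,\gamma$ below and apply Theorem 1. An element of $U$ is a tuple $(y,e_1,\dots,e_d,\chi)$, where $y\in Q$, the $e_i=(x_i,y)$ are edges, possibly repeated, and $\chi:\Sigma_Q\to\{1,\dots,d\}$. The group of $x\in P$ consists of sets $S_{x,\alpha}$ for $\alpha\in\Sigma_P$. The set $S_{x,\alpha}$ contains the tuple if $x_i=x$ and $\chi(\psi_{e_i}(\alpha))=i$ for some $i$. The size bound holds because degrees and alphabets are bounded.

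The sets of a labeling of value 1 cover every tuple: take for $i$ the value of $\chi$ at the label of $y$.

Now let the value be at most $\gamma$ and choose $tk$ sets. We may assume $t\le\ln(1/\epsilon)$. Let $L_x$ be the list of labels chosen at $x$. In a random tuple each $x_i$ is uniform, so $\mathbb E|L_{x_i}|=t$. The probability that one of the $d$ lists is longer than $\ell$ is at most $dt/\ell$.

For $i\ne j$, let $\zeta$ be the probability that $L_{x_i}$ and $L_{x_j}$ both have length at most $\ell$ and their images under $\psi_{e_i}$ and $\psi_{e_j}$ intersect. Label each $x$ randomly from $L_x$. Label each $y$ by taking a random edge at $y$ and projecting a random label from the list of its other end. Use arbitrary labels when a list is empty. This satisfies an expected fraction at least $\zeta/\ell^2$ of the edges, so $\zeta\le\ell^2\gamma$.

If the $d$ projected lists are disjoint, a random $\chi$ leaves the tuple uncovered with probability at least $(1-1/d)^{\sum_i|L_{x_i}|}$. By Jensen's inequality the uncovered fraction is at least

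$$(1-1/d)^{dt}-dt/\ell-d^2\ell^2\gamma .$$

Choosing $d$, then $\ell$, then $\gamma$ makes this at least $e^{-t}-\epsilon$ for all $t\le\ln(1/\epsilon)$. □

**Definition 3** (Gadgets). A *gadget* is an acyclic graph of clusters with costs, a set $\Omega$ of *items*, and a subset $I(v)\subseteq\Omega$ for each cluster $v$. Its *size* counts clusters, edges, items and incidences. A set $X$ of clusters is *accessible* if each of its members is reachable from a source by a path inside $X$. Put $\operatorname{cov}(X)=|\bigcup_{v\in X}I(v)|/|\Omega|$.

A function $f$ is *hard* for a class of gadgets if, for every $\epsilon>0$, a polynomial-time reduction maps formulas to gadgets of that class so that:

1. for a satisfiable formula, some accessible $X$ has $c(X)=1$ and $\operatorname{cov}(X)=1$;
2. for an unsatisfiable formula, every accessible $X$ has $\operatorname{cov}(X)\le f(c(X))+\epsilon$.

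A *path gadget* has a single source and a designated *exit*, and every source–exit path costs exactly 1. For path gadgets we require the set in condition 1 to be such a path.

The next step replaces each set of Lemma 1 by a whole gadget. Recursive products of covering instances were used by Halperin and Krauthgamer (2003) and by Krishnaswamy and Sviridenko (2012).

**Lemma 2.** *Let $q>0$. If $t\mapsto qt$ is hard for gadgets of depth at most $h$, then so is $1-e^{-qt}$. If $t\mapsto qt$ is hard for path gadgets of size $m^{h-1+o(1)}$, then $1-e^{-qt}$ is hard for path gadgets of size $m^{h+o(1)}$.*

*Proof.* From the same formula, construct the set system of Lemma 1 with error $\epsilon$ and a gadget $G$ with error $\epsilon/C$. The new items are $U\times\Omega$. For each set $S$ take a copy $G_S$ of $G$ with costs divided by $k$, in which cluster $v$ covers $S\times I(v)$.

For the first claim use the disjoint union of these graphs. For the second add free clusters $z_0,\dots,z_k$. For each $S$ in group $i$, join $z_{i-1}$ to the source of $G_S$ and the exit of $G_S$ to $z_i$. This is a path gadget with source $z_0$ and exit $z_k$. The depth and size bounds follow from the construction. For condition 1, use the covering set of $G$ in the $k$ copies belonging to a cover of $U$.

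For condition 2 let $X$ be accessible. Its part $X_S$ in $G_S$ is accessible in $G$. For $\omega\in\Omega$, let $kt_\omega$ be the number of sets $S$ for which $X_S$ covers $\omega$ in $G$. For uniform $\omega$,

$$\mathbb E\,t_\omega=\frac1k\sum_S\operatorname{cov}_G(X_S)\le q\,c(X)+\epsilon .$$

Apply Lemma 1 to each $U\times\{\omega\}$ and use concavity:

$$\operatorname{cov}(X)\le\mathbb E[1-e^{-t_\omega}]+\epsilon\le1-e^{-q\,c(X)}+2\epsilon.\qquad\square$$

**Lemma 3.** *For every $h\ge1$:*

*(a) $1-e^{-q_ht}$ is hard for gadgets of depth at most $h$;*

*(b) $f_h$ is hard for path gadgets of size $m^{h+o(1)}$.*

*Proof.* A single cluster of cost 1 covering a single item shows that $q_1t$ is hard for path gadgets of depth one and constant size. This starts both inductions.

(a) Suppose $q_ht$ is hard at depth $h$. By Lemma 2, so is $1-e^{-q_ht}$. It remains to show that $q_{h+1}t$ is hard at depth $h+1$. The tangent at $x=1$ gives

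$$1-e^{-q_hx}\le q_{h+1}\big(\alpha+(1-\alpha)x\big),\qquad\alpha=1-\frac{q_h}{e^{q_h}-1}\in(0,1).$$

Choose a nonnegative rational $\alpha'\in[\alpha-\epsilon,\alpha]$. Multiply all costs by $1-\alpha'$ and add a source of cost $\alpha'$ with edges to all old sources. Condition 1 is preserved. A nonempty accessible set $X$ costs $\alpha'+(1-\alpha')x$, where $x$ is the original cost of its old part. For an unsatisfiable formula, therefore, $\operatorname{cov}(X)\le q_{h+1}c(X)+2\epsilon$.

(b) Suppose $q_ht$ is hard for path gadgets of size $m^{h-1+o(1)}$. Lemma 2 gives a path gadget for $1-e^{-q_ht}$. Connect $M=\lceil1/\epsilon\rceil$ copies in series, joining each exit to the next source. Give the copies disjoint item sets and divide the costs by $M$. The result is a path gadget of size $m^{h+o(1)}$ satisfying condition 1.

Let $X$ be accessible, with cost $t_i/M$ in copy $i$. If $X$ meets a later copy, it contains a source–exit path of copy $i$, so $t_i\ge1$. Thus, with at most one exception, each $t_i$ is zero or at least one. At these values $1-e^{-q_ht_i}=f_h(t_i)$. For an unsatisfiable formula, concavity gives

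$$\operatorname{cov}(X)\le\frac1M\sum_if_h(t_i)+\epsilon+\frac1M\le f_h(c(X))+2\epsilon .$$

Since $f_h(t)\le q_{h+1}t$, the induction continues. □

For fixed $h$ and $\epsilon$, all costs in these gadgets have $O(\log m)$ bits.

**Theorem 2.** *Fix $h\ge1$. The following hold even for equiprobable faults and unit action costs.*

*(a) For* TSCC *of depth at most $h+1$, every ratio $\rho<4/q_h$ is* NP*-hard.*

*(b) For* TSCC, *every ratio $\rho<\sigma_h$ is* NP*-hard by a reduction with output length $m^{h+o(1)}$. Under SH, no $\rho$-approximation runs in time $2^{O(N^\gamma)}$ with $\gamma<1/h$.*

*Proof.* Let $f$ be the function in the corresponding part of Lemma 3. By (2), $\rho<J(f)$. Choose $Z$ so that $A=\int_0^Z\sqrt{f'}$ satisfies $A^2>\rho$. Then choose an integer $M$ with

$$A^2\ln(M/Z)-3>\rho\,(3+\ln M). \tag{3}$$

Following the idea of Feige et al. (2004), we combine copies with different weights. Take $M$ disjoint copies of the gadget with error $1/M$. For every item add a free cluster, entered from the clusters covering that item, and place a free action in it. The actions of copy $i$ share the weight $i^{-2}$ equally. Add one source cluster of cost $M+1$ with edges to all item clusters, so that none of them is a source. The depth has grown by one. We compute (1) with these weights, whose sum is less than 2; normalizing them does not affect ratios.

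If the formula is satisfiable, serve the copies in order at cost 1 each. This gives

$$ECR\le\sum_{i\le M}i\cdot i^{-2}\le1+\ln M.$$

Otherwise fix a schedule $\pi$ and a time $t\le M$. The extra source is not yet open. The open clusters of copy $i$ form an accessible set of some cost $t_i$, with $\sum_it_i\le t$. Hence

$$R_\pi(t)\ge\sum_ii^{-2}(1-f(t_i))-2/M .$$

Since $1-f(t_i)=\int_{t_i}^\infty f'$, for every $\lambda>0$ we have

$$i^{-2}(1-f(t_i))+\lambda t_i\ge\int_0^Z\min\{\lambda,\,f'(z)/i^2\}\,dz .$$

Also, for every $u\ge0$,

$$\sum_{i=1}^M\min\{\lambda,u/i^2\}\ge\int_0^\infty\min\{\lambda,u/x^2\}\,dx-\lambda-\frac uM=2\sqrt{\lambda u}-\lambda-\frac uM .$$

Together with $\int_0^Zf'\le1$, these inequalities give

$$R_\pi(t)\ge2A\sqrt\lambda-\lambda(t+Z)-3/M.$$

For $\sqrt\lambda=A/(t+Z)$ the right side is $A^2/(t+Z)-3/M$. Integrating over $[0,M]$ yields $ECR(\pi)\ge A^2\ln(M/Z)-3$.

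To make the faults equiprobable, replace each item of copy $i$ by $(M!/i)^2$ duplicates. Then raise each action cost to $1/n^2$. This adds less than 2 to any $ECR$, so by (3) the gap still exceeds $\rho$. Finally multiply all costs by $n^2$.

Since $M$ is constant, the output in case (b) has length $m^{h+o(1)}$. A $\rho$-approximation in time $2^{O(N^\gamma)}$ would decide *3SAT* in time $2^{O(m^{\gamma h+o(1)})}$, contradicting SH when $\gamma h<1$. □

Since $q_h\to0$, we obtain the following.

**Corollary 1.** TSCC *has no polynomial constant-ratio approximation algorithm unless* P=NP.

## 4 Matching Algorithms

### 4.1 Bounded Depth

We use recursive greedy selection (Charikar et al., 1999) and keep track of the exact loss at each level. The final factor 4 comes from the argument of Feige et al. (2004), generalized by Happach et al. (2022).

**Theorem 3.** *For fixed $h\ge1$ and $\rho>4/q_h$,* TSCC *of depth at most $h+1$ has a polynomial $\rho$-approximation algorithm.*

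*Proof.* Raising zero costs to $\epsilon\Delta/n$ increases $opt$ by a factor of at most $1+\epsilon$. We may therefore assume that all vertices except $r$ have positive cost.

A *branch* at $v$ is a set $X\ni v$ whose members are reachable from $v$ inside $X$. For nonnegative weights $w$ on the actions, its *density* is $w(X)/c(X)$. A *$q$-oracle* for $v\ne r$ takes weights and returns a branch at $v$ with at least $q$ times the maximum density.

Let $v$ be a cluster or the root, and suppose that all its out-neighbors have $q$-oracles. The *greedy run* at $v$ starts with $X_0=\{v\}$. In step $i$, set the weights in $X_{i-1}$ to zero, and stop if no positive weight is reachable from $v$. Otherwise call all these oracles and take the densest answer $Y_i$. Let $g_i>0$ be its remaining weight and $c_i$ its full cost, and put $X_i=X_{i-1}\cup Y_i$. There are at most $n$ steps.

For a branch $X\ne\{v\}$ at $v$, the set $X\setminus\{v\}$ can be partitioned into branches at out-neighbors of $v$. Therefore

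$$\frac{g_i}{c_i}\ge q\,\frac{w(X)-w(X_{i-1})}{c(X)-c(v)}. \tag{4}$$

For a cluster $v$, we claim that returning the densest $X_i$ is a $(1-e^{-q})$-oracle. Let $X$ be a densest branch, assume $w(X)>0$, and put $\beta=c(X)-c(v)$. Let $G$ interpolate the points $(c_1+\dots+c_i,\,w(X_i))$, $i\ge0$, linearly and stay constant after the last one. By (4) and the stopping rule, $G'\ge(q/\beta)(w(X)-G)$ between breakpoints. Hence $G(\beta)\ge(1-e^{-q})w(X)$.

The ratio $G(t)/(c(v)+t)$ is monotone on each linear piece and decreasing on the last, so its maximum is at a breakpoint. There it is at most the density of the corresponding $X_i$. At $t=\beta$ it is at least $(1-e^{-q})w(X)/c(X)$. This proves the claim.

If every path from $v$ has at most two clusters, the vertices reachable from $v$ form a tree. On a tree, a branch maximizing $w-\lambda c$ is found bottom-up, and binary search for the rational optimum $\lambda$ gives a 1-oracle. By induction, $v$ has a $q_j$-oracle whenever paths from $v$ have at most $j+1$ clusters. Each level makes $O(n^2)$ recursive calls, so the time is polynomial for fixed $j$.

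Now make the greedy run at $r$ with $w=p$ and $q=q_h$. Schedule $Y_1,Y_2,\dots$ in turn, omitting repeated vertices, and then the remaining vertices. With $R_i=1-p(X_{i-1})$, the $ECR$ is at most $\sum_ic_iR_i$.

For an optimal schedule $\pi^*$ put $t^*(y)=\min\{t:R_{\pi^*}(t)\le y\}$. If $y\le R_i/2$, applying (4) to the prefix of $\pi^*$ completed by time $t^*(y)$ gives $t^*(y)\ge q_hc_iR_i/(2g_i)$. The intervals $(R_{i+1}/2,R_i/2)$ are disjoint and have lengths $g_i/2$. Thus

$$opt=\int_0^1t^*(y)\,dy\ge\frac{q_h}4\sum_ic_iR_i.\qquad\square$$

### 4.2 Arbitrary Depth

We cut an unknown optimal solution into small blocks and sample a replacement for each block from a linear program. One sample of every block is needed to keep all blocks reachable. Further samples may be taken for any fraction of the blocks. These two regimes correspond to the two pieces of $f_h$ and explain why $\sigma_h$ replaces $4/q_h$.

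The samples are executed concurrently at different speeds, an idea related to the kernel rounding of Bansal et al. (2021). The first lemma chooses the speeds $1/s_i$.

**Lemma 4.** *For $h\ge1$ and $\epsilon>0$ there are rationals $\delta\in(0,1)$ and $1\le s_0\le s_1\le\cdots\to\infty$ with the following property. Put $\delta_0=1$, $\delta_i=\delta$ for $i\ge1$, and $g(t)=\sum_{i:\,s_i\le t}\delta_i$. Then*

$$\sum_i\delta_i/s_i\le1,\qquad\int_0^\infty e^{-q_hg(t)}\,dt\le(1+\epsilon)\sigma_h .$$

*Proof.* Let $z_i=\sum_{j<i}\delta_j$ and $\mu_i=e^{-q_hz_i}-e^{-q_hz_{i+1}}$. For nondecreasing $s_i$ we have $e^{-q_hg(t)}=\sum_{i:\,s_i>t}\mu_i$, so the integral equals $\sum_i\mu_is_i$.

Put $\Gamma=\sum_i\sqrt{\delta_i\mu_i}$ and $s_i=\Gamma\sqrt{\delta_i/\mu_i}$. These numbers increase to infinity, because $\mu_i/\delta_i$ is the mean of $q_he^{-q_hz}$ over $[z_i,z_{i+1}]$. We get $\sum_i\delta_i/s_i=1$ and $\sum_i\mu_is_i=\Gamma^2$. As $\delta\to0$,

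$$\Gamma\to\sqrt{1-e^{-q_h}}+\int_1^\infty\sqrt{q_he^{-q_hz}}\,dz=\sqrt{\sigma_h}.$$

Take $\delta$ small and round the $s_i$ up to a fine rational grid. □

We first solve the problem on a bounded range of time scales. The proof uses recursive decomposition of an optimal tree, as in (Grandoni et al., 2019; Ghuge and Nagarajan, 2022), with large arity, as in (Chekuri and Pál, 2005). The sampling is a form of the tree rounding of Garg et al. (2000).

**Lemma 5.** *Fix $h\ge1$, $\rho>\sigma_h$ and an integer $\Lambda\ge1$. Given an instance, rational weights $w_a\ge0$, and rationals $B>0$ and $D=\Lambda B$, one can compute a schedule $\pi$ such that, for every schedule $\pi^*$,*

$$\sum_aw_a\min\{t_\pi(a),D\}\le\rho\sum_aw_a\big(\min\{t_{\pi^*}(a),D\}+B\big).$$

*The running time is $2^{O(n^{1/(h+1)}\log n)}$ times a polynomial in the input length.*

*Proof.* Fix a rational $\epsilon\in(0,1)$ with $(1+\epsilon)^3\sigma_h/(1-\epsilon)\le\rho$. Instances with bounded $n$ are solved by enumeration. Rescale the costs so that $B=n$.

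*Step 1: unit edges and colors.* Delete the vertices of cost greater than $D$. Replace each remaining edge $(u,v)$ by a path of $\lfloor c(v)\rfloor+1$ edges. Put $T_j=(1+\epsilon)^{j-1}n$ for $1\le j\le L$, where the constant $L$ is least with $T_L\ge D+n$.

Form a graph $H$ with vertices $(v,j)$. For every edge $(u,v)$ of the subdivided graph and all $i\le j$, it has an edge $(u,i)\to(v,j)$ of *color* $j$. The graph $H$ is acyclic and has size $n^{O(1)}$, and colors never decrease along a path. An edge set *hits* $(a,j)$ if it contains an edge entering $(a,i)$ for some $i\le j$.

Give each non-root vertex completed by $\pi^*$ by time $D$ an earlier in-neighbor as its parent. Subdivide this tree and list its edges in the order of $\pi^*$. The edge entering an action $a$ has position at most $t_{\pi^*}(a)+n$. Color each edge by the least $j$ for which $T_j$ is at least its position. We obtain an out-tree $F^*$ in $H$, rooted at $(r,1)$, such that:

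- it has at most $D+n$ edges, and at most $T_j$ edges of colors up to $j$;
- if $t_{\pi^*}(a)\le D$, it hits some $(a,j)$ with $T_j\le(1+\epsilon)(t_{\pi^*}(a)+n)$.

*Step 2: tasks.* Let $b$ be the least even integer with $b^{h+1}\ge D+n$, so $b=O(n^{1/(h+1)})$. A *task of level $l$* is a triple $(x,Y,\kappa)$, where $x$ is a vertex of $H$, $Y$ is a set of vertices, and $\kappa\in\mathbb N^L$ has sum at most $b^l$. A *solution* is an edge set with at most $\kappa_j$ edges of each color $j$, within which all its edges and all vertices of $Y$ are reachable from $x$.

For $l\ge2$, a *split* of the task is a sequence of at most $2b+1$ tasks $(x_i,Y_i,\kappa^i)$ of level $l-1$ such that

$$x_i\in\{x\}\cup\bigcup_{i'<i}Y_{i'},\qquad Y\subseteq\{x\}\cup\bigcup_iY_i,\qquad\sum_i|Y_i|\le|Y|+2b+1,\qquad\sum_i\kappa^i\le\kappa .$$

By induction on $i$, the union of any solutions of these tasks reaches every $x_i$ from $x$. It is therefore a solution of the original task.

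Conversely, let a solution $F$ be an out-tree rooted at $x$. We show that $F$ can be partitioned into out-trees solving the tasks of a split. Put $s=b^{l-1}/2$. While at least $s$ edges remain, take a deepest vertex with at least $s$ edges below it. Each child subtree, together with its entering edge, has at most $s$ edges. Remove a collection of these having between $s$ and $2s$ edges in total, and call it a piece. With the final remainder we get at most $2b+1$ pieces, each with at most $b^{l-1}$ edges.

List the pieces in reverse order of removal. Let $x_i$ be the root of piece $i$ and $\kappa^i$ its vector of color counts. Let $Y_i$ consist of those vertices of $Y$ and those roots of pieces that are entered by an edge of piece $i$. The edge entering $x_i\ne x$ lies in an earlier piece, and no vertex is entered twice. Hence these tasks form a split.

*Step 3: the linear program.* Enumerate all tasks $((r,1),\emptyset,\kappa)$ of level $h+1$ with $\kappa_1+\dots+\kappa_j\le T_j$ for all $j$, and all their splits. Call the tasks of the current split *blocks*.

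Below each block build a tree. The children of a task of level at least 2 are its splits. The children of a split are its tasks. The children of a task of level 1 are its solutions, called *solution nodes*. All sets $Y$ that occur have size at most $h(2b+1)$. Thus the number of enumerated cases and the sizes of the trees are $n^{O(b)}$.

For nodes $\nu$, actions $a$ and colors $j$, use nonnegative variables $\xi_\nu$, $y_\nu^{aj}$ and $y^{aj}$, with these constraints:

- $\xi_\theta=1$ for each block $\theta$. The value of $\xi$ at a task is the sum of its values at the children. Each child of a split has the same value of $\xi$ as the split.
- $y_\nu^{aj}\le\xi_\nu$. At a solution node that does not hit $(a,j)$, $y_\nu^{aj}=0$. At a task or split, $y_\nu^{aj}$ is at most the sum of its values at the children.
- $0=y^{a0}\le y^{a1}\le\dots\le y^{aL}\le1$ and $y^{aj}\le\sum_\theta y_\theta^{aj}$, where $\theta$ ranges over the blocks.

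Minimize

$$V=\sum_aw_a\Big(\sum_{j=1}^L(y^{aj}-y^{a,j-1})T_j+(1-y^{aL})D\Big).$$

Keep the feasible case with least optimum. Partitioning $F^*$ recursively gives a feasible 0–1 point in one of the cases, with the $y$ variables recording which parts hit $(a,j)$. Therefore

$$V\le(1+\epsilon)\sum_aw_a\big(\min\{t_{\pi^*}(a),D\}+n\big). \tag{5}$$

*Step 4: sampling a task.* To sample a task $\nu$ with $\xi_\nu>0$, choose a child $o$ with probability $\xi_o/\xi_\nu$. If $o$ is a solution node, return it. If $o$ is a split, sample its tasks independently and return the union. The result is always a solution of $\nu$.

We claim that at level $l$ it hits $(a,j)$ with probability at least $q_l\,y_\nu^{aj}/\xi_\nu$. For $l=1$ this follows from the constraints. At level $l+1$, given the split $o$, induction bounds the probability from below by

$$1-\prod_{\nu'\text{ child of }o}\big(1-q_l\,y_{\nu'}^{aj}/\xi_o\big)\ge1-e^{-q_l\,y_o^{aj}/\xi_o}\ge q_{l+1}\,y_o^{aj}/\xi_o .$$

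The last step uses concavity and $y_o^{aj}\le\xi_o$. Averaging over $o$ proves the claim.

*Step 5: rounds.* Take $\delta_i,s_i,g$ from Lemma 4, and a constant $K$ with $s_{K+1}\ge\Lambda$. In round $i=0,\dots,K$, select each block with probability $\delta_i$ and sample each selected block. All choices are independent. Round 0 selects every block.

An edge of color $j$ sampled in round $i$ receives the *stamp* $s_iT_j$. Let $\tau_a$ be the least stamp of an edge entering a copy of $a$, or $\infty$ if there is none. Put $\Phi=\sum_aw_a\min\{\tau_a,D\}$.

Let $j(t)$ be the largest $j$ with $T_j\le t$, or 0 if there is none. For a fixed action $a$, let $T$ be an auxiliary random variable equal to $T_j$ with probability $y^{aj}-y^{a,j-1}$, and to $\infty$ otherwise. For $\tau<D$ we have $j(\tau/s_i)=0$ whenever $i>K$. Step 4 and Jensen's inequality give

$$\Pr[\tau_a>\tau]\le\exp\Big(-q_h\sum_{i\ge0}\delta_i\,y^{a,j(\tau/s_i)}\Big)=e^{-q_h\mathbb E\,g(\tau/T)}\le\mathbb E\,e^{-q_hg(\tau/T)} .$$

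Integrate over $[0,D)$. By Lemma 4 the value $T=T_j$ contributes at most $(1+\epsilon)\sigma_hT_j$, while $T=\infty$ contributes $D$. Hence

$$\mathbb E\,\Phi\le(1+\epsilon)\sigma_hV. \tag{6}$$

*Step 6: fixing the choices.* The *$j$-load* of a block is the sum of the first $j$ entries of its vector. Each $j$-load is at most $b^h$, and their sum is at most $T_j$. Call the selection of blocks *balanced* if, for all $i$ and $j$, the blocks selected in round $i$ have total $j$-load at most $(1+\epsilon)\delta_iT_j$.

Round 0 always meets this condition. For $i\ge1$ the total has mean at most $\delta T_j$ and variance at most $\delta b^hT_j$. By Chebyshev's inequality, the selection is unbalanced with probability at most $KLb^h/(\epsilon^2\delta n)$. This is less than $\epsilon$ for large $n$. Since $\Phi\ge0$, some balanced selection has conditional expectation of $\Phi$ at most $\mathbb E\Phi/(1-\epsilon)$.

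Enumerate the $2^{O(b)}$ selections. For each balanced one, regard the sampling as an independent choice of a child at every task with $\xi>0$ in every round. After any of these choices are fixed, the probability of hitting each $(a,j)$ can be computed bottom-up. There are only constantly many stamps, so we can also compute the conditional expectation of $\Phi$. The method of conditional expectations thus finds a balanced outcome with

$$\Phi\le\mathbb E\Phi/(1-\epsilon). \tag{7}$$

*Step 7: the schedule.* List the sampled edges by stamp, breaking ties by a topological order of their heads. Start $\pi$ with $r$. Whenever a listed edge enters a copy of an unscheduled original vertex, append that vertex. At the end append the remaining vertices in any feasible order.

Round 0 reaches the starting vertex of every block. Thus every sampled edge ends a path from $(r,1)$ consisting of edges of round 0 followed by edges of its own round. Stamps do not decrease on this path, so its edges are listed in order. Consequently, when $v$ is appended, an in-neighbor of $v$ is already scheduled, and copies of all $\lfloor c(v)\rfloor+1$ edges of a subdivided edge into $v$ are listed. These edges are distinct for distinct $v$. So $\pi$ is feasible, and its cost so far never exceeds the number of edges listed.

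By balance, the number of edges with stamp at most $\tau$ is at most

$$(1+\epsilon)\sum_i\delta_i\tau/s_i\le(1+\epsilon)\tau.$$

Thus $t_\pi(a)\le(1+\epsilon)\tau_a$. Together with (5)–(7), this proves the guarantee. All steps take $n^{O(b)}$ time, up to a polynomial factor in the input length. □

To combine the time scales we use shifted geometric windows, as Sitters (2014) did for latency problems.

**Theorem 4.** *For fixed $h\ge1$ and $\rho>\sigma_h$,* TSCC *has a deterministic $\rho$-approximation algorithm with running time $2^{O(n^{1/(h+1)}\log n)}N^{O(1)}$.*

*Proof.* Fix $\rho'\in(\sigma_h,\rho)$ and a large integer $M$. For each *shift* $i\in\{0,\dots,M-1\}$ put

$$D_k=\Delta M^{2(Mk-i)}\quad(k\ge0),\qquad B_k=D_{k-1}/M\quad(k\ge1).$$

The quotient $D_k/B_k$ is a constant, and $D_0\le opt$.

In stage $k=1,2,\dots$, apply Lemma 5 with $\rho',B_k,D_k$. Use weight $p_a$ for unscheduled actions and zero for the others. From the resulting schedule $\pi_k$, append the vertices completed by time $D_k$, omitting those already scheduled. The process ends at the latest when $D_k$ exceeds the total cost, so there are polynomially many stages. Return the best schedule over all shifts.

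Suppose that $a$ is scheduled in stage $k(a)$, and put

$$u_a=\sum_{k=1}^{k(a)}\min\{t_{\pi_k}(a),D_k\},\qquad W=\sum_ap_au_a .$$

Each term with $k<k(a)$ equals $D_k$, which bounds the cost of stage $k$. Hence $ECR\le W$ and $\sum_{k\le k(a)}B_k\le(u_a+opt)/M$.

Let $t_a$ be the completion time of $a$ in an optimal schedule. Define $\phi_k(t)=\min\{t,D_k\}$ if $t>B_k$, and $\phi_k(t)=0$ otherwise. Then $\min\{t,D_k\}+B_k\le\phi_k(t)+2B_k$. Summing the guarantees of Lemma 5 gives

$$W\le\rho'\Big(\sum_ap_a\sum_{k\ge1}\phi_k(t_a)+\frac2M(W+opt)\Big). \tag{8}$$

Fix $t>0$ and let $k^*\ge1$ be least with $D_{k^*}\ge t$. The terms $\phi_k(t)$ with $k\ge k^*+2$ vanish. Those with $k<k^*$, if any, sum to at most $2D_{k^*-1}<2t$. Thus $\sum_k\phi_k(t)\le4t$.

If no $D_k$ lies in $(t/M,Mt)$, the terms with $k<k^*$ sum to at most $2t/M$, and $\phi_{k^*+1}(t)=0$. In that case $\sum_k\phi_k(t)\le(1+2/M)t$. This case applies to all shifts except at most one. Averaging over the shifts, we find one for which the double sum in (8) is at most $(1+6/M)\,opt$. For that shift,

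$$W\le\frac{\rho'(1+8/M)}{1-2\rho'/M}\,opt\le\rho\cdot opt$$

when $M$ is large enough. □

**Corollary 2.** *Assume SH, and let $h\ge1$ and $\sigma_{h-1}<\rho<\sigma_h$. The infimum of the numbers $\gamma$ for which* TSCC *has a deterministic $\rho$-approximation in time $2^{O(N^\gamma)}$ is exactly $1/h$.*

*Proof.* The lower bound is Theorem 2(b). For $h\ge2$ the upper bound is Theorem 4 with $h-1$ in place of $h$. For $h=1$, dynamic programming over the set of scheduled vertices finds an optimum in time $2^nN^{O(1)}$. □

**Corollary 3.** *Assume SH. No ratio $\rho(N)$ tending to infinity is* NP*-hard for* TSCC *in the sense of Section 3.*

*Proof.* Suppose a reduction for such a ratio has output length $O(m^d)$ for an integer $d\ge1$. Apply Theorem 4 with $h=d$ and ratio $\sigma_d+1$. This separates satisfiable from unsatisfiable formulas whenever $N$ exceeds a constant, and the other instances can be solved exactly. The total time is $2^{O(m^{d/(d+1)}\log m)}$, contradicting SH. □

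## 5 Summary and Future Work

Unless *P=NP*, the polynomial-time approximation threshold for cost clusters of depth $h+1$ is $4/q_h$. The value 4 inherited from Min-sum Set Cover is the first term of this unbounded sequence. Under SH, the optimal time exponent on general acyclic graphs changes exactly at the ratios $\sigma_h$, and Corollary 1 cannot be extended to *NP*-hardness of a growing ratio.

We have not settled the running time at $\rho=\sigma_h$ itself. Our algorithms also use the single fault assumption and do not handle questions. It remains open whether comparable exact thresholds hold when cost clusters are combined with questions or with dependent faults.
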